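# When Can Asymmetric Retrieval Geometry Be Learned Efficiently? A Sharp Low-Degree Boundary in the Gaussian Operator Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval operator can use one subspace for queries and documents and still act asymmetrically inside it. We study the estimation of such an operator, $M=UAU^\top$, from one observation with isotropic Gaussian noise. Here $U$ is a $p\times r$ Gaussian frame, $r=o(p)$, and the core $A$ is unknown. Two growth rates of the limiting moments of $A$ define a statistical and a computational sample size.

Above the computational size, a polynomial-time estimator comes arbitrarily close to the Bayes risk, for all bounded cores with an irreducible limit. Below it, for cores that are polynomials in Gaussian matrices, no polynomial estimator of degree at most $cr$ improves asymptotically on the zero matrix. The two sizes coincide for shared operators and for operators with orthogonal query and document subspaces. We construct a core that meets both hypotheses and for which they differ. Thus a single low-rank matrix in white noise, with a rotation-invariant prior, can have a statistical–computational gap in the low-degree sense. At the upper end of the gap the risk jumps from trivial to Bayes-optimal.

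## 1 Introduction

A shared projection of frozen embeddings gives a positive semidefinite (PSD) scoring operator. Dual projections give an arbitrary low-rank one. Sun, Yuan, Huang and Han (2026) compare the two in a Gaussian operator model, with the dimension fixed and the target close to a shared operator. They suggest partial sharing as a next step.

We study the intermediate geometry $M=UAU^\top$, in which the subspace is shared and the core $A$ is unrestricted. It contains both families: $A$ is PSD for a shared operator, and $A^2=0$ when queries and documents use orthogonal subspaces. We ask how many training pairs an efficient learner needs, and how well it can then do.

Our contributions are as follows. (i) We introduce two growth rates, $\rho_{\rm comp}\le\rho_{\rm stat}$. They agree at both ends of this family and can differ between them. (ii) For irreducible cores and $r=o(p)$, we compute the Bayes risk and show that $\rho_{\rm stat}$ sets its threshold. (iii) For the same cores, we approach that risk in polynomial time, without knowing the realized core, above the threshold set by $\rho_{\rm comp}$. (iv) For Gaussian cores, we prove that low-degree polynomials learn nothing below this threshold.

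**Related Work.** Efficient optimal denoising is classical for fixed rank with independent singular vectors (Gavish and Donoho, 2017). Symmetric signals of growing rank are treated by Husson and Ko (2022) and Barbier, Ko and Rahman (2024). Reeves (2020) gives the mutual information of the matrix tensor product model with a known coupling, for ranks below $p^{1/20}$. Our Bayes formula is of that replica-symmetric type and serves as a benchmark. Rossetti and Reeves (2023) analyze message passing in that model.

For multi-view models with a fixed number of spikes, spectral methods reach the statistical threshold under Gaussian priors (Yang, Sen and Lu, 2026). With two views they can do so without knowing the parameters (Du, Hu and Lepsveridze, 2026). Agterberg (2026) finds a computational gap for common subspaces when the number of observed matrices grows. Our gap needs only one matrix, and we determine both its sharp location and the optimal risk above it.

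Our first algorithmic step uses a matrix version of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014), related to Lehner's (1999) formula and to the operator of Yang, Sen and Lu. Upgrading weak recovery to optimal recovery is a strategy of Mossel, Neeman and Sly (2016). Our recovery of the core adapts the realization method of Ho and Kalman (1966). The two growth rates are tensor norms familiar from the study of amenability (Connes, 1976; Pisier, 1996).

## 2 Operator geometry and two growth rates

In the model of Sun et al., the empirical relevance moment from $n$ pairs is its target plus independent $N(0,\sigma^2/n)$ entries. Let $p\to\infty$ with $\alpha=n/(\sigma^2p)$ fixed, and observe
$$
Y=M+\alpha^{-1/2}Z,\qquad M=UAU^\top,\qquad r/p\to0. \tag{1}
$$
Here $Z\in\mathbb R^{p\times p}$ and $U\in\mathbb R^{p\times r}$ have independent $N(0,1/p)$ entries, and $U,A,Z$ are independent. The *risk* of an estimator is $r^{-1}\mathbb E\|\widehat M-M\|_F^2$.

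For a square matrix $B$, write $B_1=B$ and $B_2=B^\top$. For a word $w=i_1\cdots i_\ell$ in $\{1,2\}$, write $B^w=B_{i_1}\cdots B_{i_\ell}$. The same notation applies to operators, with adjoints. We consider three properties of a sequence of cores.

- It is **regular** if $\|A\|\le\Lambda$ with probability tending to one, $\sup\mathbb E\|A\|^4<\infty$, and each $r^{-1}\operatorname{tr}A^w$ converges in probability to a constant. The limits are then moments $\tau(a^w)$ of an operator $a$, which generates a von Neumann algebra $\mathcal M$ with faithful normal tracial state $\tau$. We always assume regularity and $a\ne0$.
- It is **irreducible** if $\mathcal M$ is a factor, meaning that its center is trivial.
- It is **Gaussian** if $A$ is a fixed noncommutative polynomial, with real $m_0\times m_0$ coefficients, in independent $N\times N$ matrices $G^{[j]}$ with i.i.d. $N(0,1/N)$ entries and their transposes. Here $r=m_0N\to\infty$. Such cores are regular.

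For a fixed matrix $A$, we have $a=A$, and $\tau$ is the normalized trace. A core with i.i.d. $N(0,1/r)$ entries is both Gaussian and irreducible.

Taking limits along even $\ell$, define
$$
\rho_{\rm stat}=\lim\Big(\sum_{|w|=\ell}\tau\big(a^w(a^w)^*\big)\Big)^{1/\ell},\qquad
\rho_{\rm comp}=\lim\Big(\sum_{|w|=\ell}\tau(a^w)^2\Big)^{1/\ell}.
$$

**Theorem 1 (Growth rates).**

1. Always $\|a\|^2\le\rho_{\rm comp}\le\rho_{\rm stat}\le\min\{2\|a\|^2,\sqrt2\,\rho_{\rm comp}\}$.
2. If $a$ is normal, and in particular if it is PSD, both rates equal $2\|a\|^2$. If $a^2=0$, both equal $\|a\|^2$.
3. Let $G,G'$ be independent $r\times r$ matrices with i.i.d. $N(0,1/r)$ entries, and let $r\to\infty$. For some real polynomial $g$ and some $\varepsilon>0$, the Gaussian core
$$
A=g(GG^\top+G^\top G)\,G\,g(GG^\top+G^\top G)+\varepsilon G' \tag{2}
$$
is irreducible and has $\rho_{\rm comp}<\rho_{\rm stat}$.

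Appendix B gives the proof.

**Retrieval interpretation.** For whitened embeddings, the score $x^\top\widehat My$ has mean positive–negative margin $\langle\widehat M,M\rangle$ and negative-score second moment $\|\widehat M\|_F^2$. After the best deterministic rescaling, $\widehat M$ reduces squared error by $(\mathbb E\langle\widehat M,M\rangle)^2/\mathbb E\|\widehat M\|_F^2$. Risk reduction is therefore the squared separation of Sun et al., with both moments averaged over the model and divided by $r$.

## 3 The computational boundary

Put $\Phi(x)=axa^*+a^*xa$. Let $q\in\mathcal M$ be the largest solution, with $0\le q\le1$, of
$$
q=1-(1+\alpha\Phi(q))^{-1}. \tag{3}
$$
It is the decreasing limit of the iteration started at $1$. Define
$$
R(\alpha)=\tau(a^*a)-\tau(a^*qaq).
$$
The zero estimator has limiting risk $R(0)$.

**Theorem 2 (Statistical benchmark).** For irreducible cores, the Bayes risk in (1) converges to $R(\alpha)$. Revealing $A$ does not change this limit. Moreover, $R(\alpha)<R(0)$ if and only if $\alpha\rho_{\rm stat}>1$.

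The next two theorems locate the point at which this benchmark becomes efficiently attainable.

**Theorem 3 (Efficient Bayes-optimality).** Suppose that the cores are irreducible and $\alpha\rho_{\rm comp}>1$. For every $\varepsilon>0$, there is a randomized polynomial-time estimator whose risk has limit superior at most $R(\alpha)+\varepsilon$. Its tuning depends on $\alpha$, $\varepsilon$, $r$ and the law of the cores. It is not given the realized core.

**Theorem 4 (Low-degree boundary).** Suppose that the cores are Gaussian.

1. If $\alpha\rho_{\rm comp}<1$, there are $c,C>0$ such that, for large $r$, every matrix-valued polynomial $f$ of degree at most $cr$ in the entries of $Y$ satisfies
$$
\mathbb E\|f(Y)-M\|_F^2\ge\mathbb E\|M\|_F^2-Cr^2/p .
$$
Its risk is therefore at least $R(0)-o(1)$.
2. If $\alpha\rho_{\rm comp}>1$ and $r\ge(\log p)^2$, some polynomial of degree $O(\log p)$ has risk at most $R(0)-c$ for a constant $c>0$ and all large $p$.

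**Corollary 1 (Three phases for one matrix).** For the core (2), with $r\to\infty$ and $r=o(p)$, the following three ranges are nonempty and have the stated limiting risks.

| $\alpha=n/(\sigma^2p)$ | Bayes risk | Efficient estimation |
|---|---|---|
| $\alpha\le1/\rho_{\rm stat}$ | $R(0)$ | Zero is optimal |
| $1/\rho_{\rm stat}<\alpha<1/\rho_{\rm comp}$ | $R(\alpha)<R(0)$ | Degree $cr$ cannot beat $R(0)$ |
| $\alpha>1/\rho_{\rm comp}$ | $R(\alpha)$ | Polynomial time attains $R(\alpha)+\varepsilon$ |

The jump at $1/\rho_{\rm comp}$ is at least $R(0)-R(1/\rho_{\rm comp})>0$.

The corollary follows from Theorems 1–4 and the monotonicity of $R$.

### 3.1 An efficient estimator

For a $k\times k$ matrix $B$, define a symmetric operator on $p\times k$ matrices:
$$
H_B(Y)X=X(I+BB^\top+B^\top B)-YXB^\top-Y^\top XB .
$$
On pure noise it is asymptotically PSD. The estimator has three steps.

1. Use a fixed finite compression $B$ of $a$ as a probe. Above the boundary, $H_B(Y)$ has order $r$ negative eigenvalues, and their eigenvectors carry some signal.
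2. Spend a small fraction of the data to spread that signal over the whole subspace. This recovers the core up to a change of basis and simulates a noisy linear observation of $U$.
3. Solve one convex least-squares problem. Given the output of Step 2, two linear equations asymptotically determine the posterior mean of $U$.

Only Step 1 uses $\alpha\rho_{\rm comp}>1$. Any fixed amount of signal found there can be upgraded to the optimum, which explains the jump.

## 4 Discussion and future directions

The results assume isotropic Gaussian operator noise and sublinear rank. Theorem 4 is unconditional for polynomials. When $r\ge p^\delta$, it is the usual evidence against polynomial-time algorithms, but it is not a complexity-theoretic lower bound, and that heuristic has counterexamples (Mao, 2026).

We obtain no numerical value for the gap of (2). By Theorem 1, the ratio of the two sample sizes is at most $\sqrt2$. We also do not decide whether an i.i.d. core has a gap. Its two rates are the growth rates of the meander and semi-meander polynomials at loop weight two (Nica and Zhong, 2018). The question is thus tied to the winding transition of Di Francesco, Golinelli and Guitter (1996).

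## 5 Conclusion

For irreducible Gaussian cores, the boundary is $n=\sigma^2p/\rho_{\rm comp}$. Below it low-degree estimators learn nothing, and above it a polynomial-time estimator approaches the Bayes risk. Asymmetry inside a shared subspace can place this boundary strictly above the statistical one.

# Appendix

The norm $\|\cdot\|$ and matrix errors $o_P(1)$ refer to the operator norm. We write $X\approx X'$ if $\|X-X'\|_F=o_P(\sqrt r)$, and "whp" for probability tending to one. Put $\Phi_B(X)=\sum_iB_iXB_i^\top$. Multiplying $Y$ and $A$ by $\sqrt\alpha$ reduces (1) to $\alpha=1$ and multiplies both rates by $\alpha$. We use this normalization unless $\alpha$ is displayed.

## A Random-matrix tools

Let $l_1,l_2$ be the creation operators on the full Fock space, which has basis $(e_w)$, vacuum $\Omega=e_\emptyset$ and vacuum state $\varphi$. The limit of $Z$ in moments is the circular operator $z=l_1+l_2^*$.

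**(A1) Isotropy.** Let $V$ be independent of $Z$, with i.i.d. $N(0,1/p)$ entries and $o(p)$ columns. For every fixed polynomial $f$ in $Z,Z^\top$,
$$
V^\top f(Z)V=\varphi(f(z))I+o_P(1).
$$
This follows from moment convergence, the Hanson–Wright inequality and a net argument. In particular, cross terms between independent Gaussian blocks vanish. Likewise, $V^\top ZV'=o_P(1)$ for any $V,V'$ of bounded norm that have $o(p)$ columns and are independent of $Z$.

**(A2) Strong convergence.** Let $G$ be a fixed-length tuple of independent $N\times N$ matrices with i.i.d. $N(0,1/N)$ entries, and let $\mathbf z$ be a free circular tuple. For polynomials $P_N$ of bounded degree, whose coefficients have bounded norm and size $O(N)$,
$$
\|P_N(G)\|\le\|P_N(\mathbf z)\|+o_P(1).
$$
Theorem 1.5 of Chen, Garza-Vargas and van Handel (2024) gives this for Haar orthogonal matrices and free Haar unitaries. The coupling of Collins and Male (2014) transfers it to $G$. Indeed, the symmetric and skew parts of a Gaussian matrix are independent and orthogonally invariant. By matching ordered spectra, each can be coupled within $o_P(1)$ to a fixed continuous function of a Haar orthogonal matrix.

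As noted in Section 1.1.3 of the same paper, exactness of the limiting $C^*$-algebra gives the tensor version. For a fixed polynomial $P$ and an independent copy $G'$,
$$
\|P(G\otimes I,I\otimes G')\|\le\|P(\mathbf z\otimes1,1\otimes\mathbf z)\|_{\min}+o_P(1).
$$

**(A3) Positivity.** Identify $X\mapsto ZXB^\top$ with $Z\otimes B$, and put $\mathcal L=\sum_il_i\otimes B_i$. Since $l_i^*l_j=\delta_{ij}$,
$$
H_B(z)=(1-\mathcal L)^*(1-\mathcal L). \tag{4}
$$
Apply (A2) to $CI-H_B$ for a large constant $C$. This gives $H_B(Z)\succeq-o_P(1)$ for every bounded $B$ of size at most $p$ that is independent of $Z$.

## B Proof of the Growth-Rate Theorem

The sums defining $\rho_{\rm comp}$ are the moments of $\sum_ia_i\otimes a_i$ under the faithful trace $\tau\otimes\tau$. Those defining $\rho_{\rm stat}$ are $\langle1,\Phi^\ell1\rangle$, where $\Phi$ is self-adjoint on $L^2(\tau)$. For bounded $x$, Cauchy–Schwarz gives $|\langle x,\Phi^\ell x\rangle|\le\|x\|^2\langle1,\Phi^\ell1\rangle$. Hence both limits exist, and
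$$
\rho_{\rm comp}=\|a\otimes a+a^*\otimes a^*\|_{\min},\qquad \rho_{\rm stat}=\|\Phi\|_{L^2\to L^2}. \tag{5}
$$
The second identity holds in any tracial algebra containing $a$. Both rates are therefore norm-continuous in $a$.

**Parts 1 and 2.** The single word $(aa^*)^{\ell/2}$ gives $\rho_{\rm comp}\ge\|a\|^2$. Cauchy–Schwarz gives $\rho_{\rm comp}\le\rho_{\rm stat}$. Positivity of $\Phi$ gives $\rho_{\rm stat}\le\|\Phi(1)\|\le2\|a\|^2$. Since $\Phi(1)^{\ell/2}$ is a sum of $2^{\ell/2}$ distinct words,
$$
\tau(\Phi(1)^{\ell/2})^2\le2^{\ell/2}\sum_{|w|=\ell}\tau(a^w)^2 .
$$
Thus $\|\Phi(1)\|\le\sqrt2\rho_{\rm comp}$.

Suppose $a$ is normal. Its moments are real, so its spectrum is closed under conjugation. By (5), $\rho_{\rm comp}$ is the maximum of $|2\operatorname{Re}(\lambda\mu)|$ over spectral points $\lambda,\mu$, which is $2\|a\|^2$. If $a^2=0$, then $aa^*$ and $a^*a$ have orthogonal supports, so $\|\Phi(1)\|=\|a\|^2$.

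**Part 3.** Write $z=(s_1+\mathrm is_2)/\sqrt2$ with $s_1,s_2$ free semicircular. The operator $t^2=zz^*+z^*z=s_1^2+s_2^2$ is free Poisson, with spectrum $[3-2\sqrt2,3+2\sqrt2]$. Put $b=t^{-1/2}zt^{-1/2}$. Then $btb^*+b^*tb=t$. Since $t$ is bounded and invertible, $\rho_{\rm stat}(b)=1$.

Suppose that $\rho_{\rm comp}(b)=1$ as well. Put $x_i=s_i\otimes1$, $y_i=1\otimes s_i$, $t_1=t\otimes1$ and $t_2=1\otimes t$. Sign changes of the $s_i$ are automorphisms that fix $t$. So by (5), the spectrum of
$$
(t_1t_2)^{-1/2}(x_1y_1+x_2y_2)(t_1t_2)^{-1/2}
$$
contains $1$. In a suitable GNS representation of the minimal tensor product, $1$ is an eigenvalue. There the closed space
$$
\mathcal K=\{\xi:(x_1y_1+x_2y_2)\xi=t_1t_2\xi\}
$$
is nonzero.

Let $\Delta=t_1t_2^{-1}$. For $\xi\in\mathcal K$,
$$
\sum_i\|x_i\xi-y_i\Delta\xi\|^2=2\|t_1\xi\|^2-2\langle t_1t_2\xi,\Delta\xi\rangle=0 .
$$
Consequently $\sum_ix_iy_i\Delta\xi=t_1^2\xi=t_1t_2\Delta\xi$, so $\Delta$ preserves $\mathcal K$. Let $\lambda$ be a spectral point of its restriction. There are unit vectors $\xi_n$ with $(x_i-\lambda y_i)\xi_n\to0$ for $i=1,2$.

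Let $f=e^{2\pi\mathrm iF}$, where $F$ is the semicircle distribution function. Since $x_i$ and $y_i$ commute, the unitaries $v_i=f(s_i)\otimes f(\lambda s_i)^*$ satisfy $v_i\xi_n-\xi_n\to0$. Hence $\|\sum_i(v_i+v_i^*)\|=4$. But $f(s_1),f(s_2)$ are free Haar unitaries, so Fell's absorption principle and Kesten's theorem give this norm as $2\sqrt3$. This contradiction proves $\rho_{\rm comp}(b)<1$.

Choose $g$ uniformly close to $x^{-1/4}$ on the spectrum of $t^2$, and choose $\varepsilon$ small. The limit of (2) is then close to $b$ in norm, so the strict inequality persists. Its real and imaginary parts are free semicircular perturbations and have finite free Fisher information (Voiculescu, 1998). A pair with finite free Fisher information generates a factor (Dabrowski, 2010). ∎

## C The Posterior Mean and Proof of the Bayes Risk Theorem

### C.1 Two linear equations determine the posterior mean

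Let $K$ be a uniformly bounded PSD $r\times r$ matrix that is a function of $A$. Call it *nondegenerate* if, for each $\epsilon>0$, there is $u>0$ such that whp at most $\epsilon r$ of its eigenvalues are at most $u$. In that case, if $\|D\|=O_P(1)$ and either $KD\approx0$ or $DK\approx0$, then $D\approx0$.

Let $Y'=UK+W$, where $W$ is an independent copy of $U$. Call $X$ an *approximate solution* if $\|X\|=O_P(1)$ and
$$
H_A(Y)X+XK^2\approx Y'K,\qquad Y'^\top X\approx K. \tag{6}
$$

**Lemma 1.** Let $K$ be nondegenerate.

(a) Any two approximate solutions satisfy $X\approx X'$.

(b) Let $\sqrt{r/p}\le h_p\to0$. There is a deterministic $h'\in[h_p,2h_p]$ with the following property. Put $Y''=\sqrt{h'}U+W'$, where $W'$ is another independent copy of $U$. Let $\bar X,\bar M$ be the posterior means of $U,M$ given $(A,Y,Y',Y'')$. Then $\|\bar X\|\le1+o_P(1)$, the matrix $\bar X$ is an approximate solution, and $\bar M\approx\bar XA\bar X^\top$.

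*Proof.* (a) Put $D=X-X'$ and $\mathsf HD=H_A(Z)D+DK^2$. Then
$$
\mathsf HD\approx U\Phi_A(U^\top D),\qquad KU^\top D+W^\top D\approx0. \tag{7}
$$
We first show that $W^\top D\approx0$. Fix $t>0$. By (A3), $\mathsf H+t\succeq t/2$ whp, so its inverse is uniformly approximable by polynomials in $\mathsf H$. By (A1), $W^\top(\mathsf H+t)^{-1}(UC)\approx0$ uniformly over $\|C\|_F=O(\sqrt r)$. The first relation in (7) therefore gives $W^\top D\approx W^\top\xi$, where $\xi=t(\mathsf H+t)^{-1}D$.

By (A3) again, whp
$$
\|\xi K\|_F^2+\tfrac t2\|\xi\|_F^2\le t\langle\xi,D\rangle .
$$
Thus $\|\xi\|_F\le2\|D\|_F$ and $\|\xi K\|_F^2\le2t\|D\|_F^2$. Split the columns according to whether the eigenvalues of $K$ exceed $u$. Since $\|D\|=O_P(1)$,
$$
\|\xi\|_F^2\le2\langle\xi,D\rangle\le O_P(r)\big(\sqrt t/u+\sqrt\epsilon\big).
$$
Taking first $\epsilon$ and then $t$ small proves $W^\top D\approx0$.

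The second relation in (7) now gives $U^\top D\approx0$, and the first gives $\mathsf HD\approx0$. By (A3), $DK\approx0$, so $D\approx0$.

(b) Write $\langle\cdot\rangle$ for the posterior average. The posterior density is proportional to
$$
\exp\Big\{-\tfrac p2\big(\|Y-XAX^\top\|_F^2+\|Y'-XK\|_F^2+\|Y''-\sqrt{h'}X\|_F^2+\|X\|_F^2\big)\Big\}.
$$
Its gradient integrates to zero, so
$$
\sum_iY_i\bar XA_i^\top+Y'K+\sqrt{h'}Y''=\bar X\big((1+h')I+K^2\big)+\langle X\Phi_A(X^\top X)\rangle .
$$
A posterior draw has the same joint law with the observations as $U$ does. Both $U^\top U-I$ and $Y'^\top U-K$ tend to zero in operator norm, in every fixed moment. This proves the norm bound and both relations in (6).

Let $\Sigma$ be the posterior covariance of the entries of $X$. The Gaussian-channel identity of Payaró and Palomar (2009) reads
$$
\frac{d}{dh'}\mathbb E\|U-\bar X\|_F^2=-p\,\mathbb E\|\Sigma\|_F^2 .
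$$
The error on the left lies in $[0,r]$. So some $h'\in[h_p,2h_p]$ has $\mathbb E\|\Sigma\|_F^2\le r/(ph_p)\to0$. Finally, Cauchy–Schwarz gives $\|\bar M-\bar XA\bar X^\top\|_F\le\|A\|_F\|\Sigma\|_F$. ∎

### C.2 The risk with side information

Fix $h>0$ and apply Lemma 1 with $K=\sqrt hI$. Put $Q=U^\top\bar X$. By (6),
$$
\bar X\approx(H_A(Z)+h)^{-1}\big(U(\Phi_A(Q)+hI)+\sqrt hW\big).
$$
Let $E=(\varphi\otimes\mathrm{id})(H_A(z)+h)^{-1}$. Polynomial approximation and (A1) give
$$
Q\approx(\Phi_A(Q)+hI)E,\qquad W^\top\bar X\approx\sqrt hE .
$$
The second equation in (6) then gives $Q\approx I-E$.

The pair $(A,E)$ converges in moments to $(a,e_h)$, where $e_h=(\varphi\otimes\mathrm{id})(H_a(z)+h)^{-1}\in\mathcal M$. By (4), $H_a(z)$ dominates the vacuum projection, so $e_h\le(1+h)^{-1}$. Therefore $q_h=1-e_h$ satisfies
$$
q_h\ge\frac h{1+h},\qquad e_h=(1+h+\Phi(q_h))^{-1}. \tag{8}
$$
Also $\langle M,\bar M\rangle=\langle A,QAQ^\top\rangle+o_P(r)$. By uniform integrability, the risk of $\bar M$ tends to $\tau(a^*a)-\tau(a^*q_haq_h)$. As $h\downarrow0$, the operators $q_h$ decrease strongly to a solution $q_0$ of (3).

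**Lemma 2.** For irreducible cores, (3) has at most one nonzero solution, and $q_0=q$. This solution is nonzero exactly when $\alpha\rho_{\rm stat}>1$. The function $R$ is nonincreasing and left-continuous.

*Proof.* A solution $x$ satisfies $\Phi(x)=xe^{-1}$, where $e=1-x$. If $x\ne0$, then $\tau(x\Phi(x))>\tau(x^2)$, so $\rho_{\rm stat}>1$.

Conversely, put $b=e_h^{1/4}ae_h^{1/4}$ and $y=q_he_h^{-1/2}$. By (8), $y$ is invertible and $byb^*+b^*yb\le y$. Hence $\rho_{\rm stat}(b)\le1$. If $q_0=0$, then $e_h\to1$ strongly, and (5) gives $\rho_{\rm stat}(a)\le1$.

For uniqueness, let $x\ne0$ be a solution. Since $\Phi(x)$ and $x$ have the same support, that support commutes with $a$. It is central and so equals $1$. Put $d=q-x\ge0$. Convexity of inversion gives
$$
\Phi(d)=(e-d)^{-1}-e^{-1}\ge e^{-1}de^{-1}.
$$
Taking the trace against $xe\ge0$,
$$
\tau(xe\,\Phi(d))\ge\tau(xe^{-1}d)=\tau(x\,\Phi(d)).
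$$
Thus $\tau(x^2\Phi(d))=0$. Since $x$ has full support, $\Phi(d)=0$, and hence $d=0$.

The largest solution increases with $\alpha$. When $\alpha\rho_{\rm stat}>1$, its left limit is a nonzero solution and so equals $q$. Otherwise both vanish. ∎

Let $m(\alpha,h)$ be the Bayes risk given $Y$ and $\mathcal S=(A,\sqrt hU+W)$. The estimator $\bar M$ above has risk $m(\alpha,h+o(1))$. Monotonicity in $h$ and Lemma 2 give
$$
\lim_{h\downarrow0}\limsup_{p\to\infty}|m(\alpha,h)-R(\alpha)|=0. \tag{9}
$$

### C.3 Proof of Theorem 2

Let $m(\alpha)$ be the Bayes risk given $Y$ alone. Equation (9) gives the lower bound $R(\alpha)$, even when $A$ is revealed.

The I-MMSE identity and the Gaussian capacity bound give
$$
\frac{pr}2\int_0^\alpha\big(m(\beta)-m(\beta,h)\big)d\beta=I(\mathcal S;Y)\le I(A;Y\mid U)+\frac{hpr}2 .
$$
Given $U$, the signal lies in a space of dimension $r^2$. Hence
$$
I(A;Y\mid U)\le\tfrac{r^2}2\log(1+Cp/r)=o(pr).
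$$
The integrand above is nonnegative, and both risks decrease in $\beta$. Therefore
$$
m(\alpha)\le m(\alpha-\epsilon,h)+h/\epsilon+o(1).
$$
Let $p\to\infty$, then $h\downarrow0$, then $\epsilon\downarrow0$. This gives the upper bound.

The threshold statement follows from Lemma 2 and the identity $2\alpha\,\tau(a^*qaq)=\tau(q^2(1-q)^{-1})$. ∎

## D Proof of Efficient Bayes-Optimality

Using independent Gaussian randomization, one can split $Y$ into copies $M+\alpha_j^{-1/2}Z^{(j)}$ with independent noises whenever $\sum_j\alpha_j\le\alpha$. By Lemma 2, choose $\alpha_0<\alpha$ with $\alpha_0\rho_{\rm comp}>1$ and $R(\alpha_0)\le R(\alpha)+\varepsilon$.

Call the copy of strength $\alpha_0$ the main copy, denote it again by $Y$, and normalize $\alpha_0=1$. From the remainder form seven copies of fixed strength, and further copies $Y^{(j)}$, $j\ge0$, of strength proportional to $2^{-j}$.

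### D.1 A weakly informative subspace

Represent $a$ on the real Hilbert space spanned by its words in $L^2(\tau)$. For its finite compressions $b$,
$$
\Big\|\sum_ib_i\otimes b_i\Big\|\le\Big\|\sum_ia_i\otimes b_i\Big\|\le\rho_{\rm comp},
$$
and the left side can be made arbitrarily close to $\rho_{\rm comp}$. Choose $t\in(\rho_{\rm comp}^{-1},\rho_{\rm comp}^{-1/2})$. For a suitable compression and sign, the fixed $k\times k$ matrix $B=\pm tb$ has two properties:

- $\|\sum_iB_i\otimes B_i\|<1$;
- $\sum_ia_i\otimes B_i$ has spectrum above $1+3\delta$, for some $\delta>0$.

By the first property, we can fix $\ell$ with $\sum_{|w|=\ell}\|B^w\|_F^2=\langle I,\Phi_B^\ell I\rangle\le\delta$. By the second and moment convergence, whp $\sum_iA_i\otimes B_i$ has at least $cr$ eigenvalues above $1+3\delta$.

Let $\chi_w$ be the real polynomial with $\chi_w(z)\Omega=e_w$. For $X_0\in\mathbb R^{r\times k}$, put
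$$
X=\sum_{|w|<\ell}\chi_w(Z)\,UX_0(B^w)^\top .
$$
Its Fock counterpart is $(1+\mathcal L+\dots+\mathcal L^{\ell-1})(\Omega\otimes X_0)$. By (A1) and (4), uniformly in $X_0$,
$$
\langle X,H_B(Y)X\rangle=(1+o_P(1))\|X_0\|_F^2+\sum_{|w|=\ell}\|X_0(B^w)^\top\|_F^2-\sum_i\langle X_0,A_iX_0B_i^\top\rangle .
$$
This is at most $-\delta\|X_0\|_F^2$ on a space of dimension at least $cr$. Also $\|X\|_F\le C\|X_0\|_F$ whp. So for some fixed $\gamma>0$, whp $H_B(Y)$ has at least $cr$ eigenvalues below $-3\gamma$.

By (A3), $H_B(Z)\succeq-\gamma$ whp. The difference $H_B(Y)-H_B(Z)$ has rank at most $kr$, so at most $kr$ eigenvalues of $H_B(Y)$ lie below $-\gamma$.

Let $(\lambda_j,X_j)$ be orthonormal eigenpairs of $H_B(Y)$. Take a continuous $f:\mathbb R\to[0,1]$ equal to $1$ below $-3\gamma$ and to $0$ above $-2\gamma$. Compute
$$
F=\sum_jf(\lambda_j)X_jX_j^\top .
$$
This is the partial trace of $f(H_B(Y))$. Its norm is at most $k$, and whp its rank is at most $k^2r$. For $\lambda_j\le-3\gamma$,
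$$
2\gamma\le\langle X_j,(H_B(Z)-H_B(Y))X_j\rangle\le C\|U^\top X_j\|_F^2 .
$$
Hence $\operatorname{tr}U^\top FU\ge c'r$ whp.

Approximate $f$ by polynomials, expand $Y=Z+UAU^\top$, and apply (A1). This gives polynomials $g_m$ with $\|U^\top FU-g_m(A)\|\le1/m+o_P(1)$. Let $m$ grow slowly and take the positive part of the symmetrization. We obtain a PSD matrix $\Gamma$, depending only on $A$, such that
$$
U^\top FU=\Gamma+o_P(1).
$$
The pair $(A,\Gamma)$ converges in moments to $(a,x)$, where $x=\lim g_m(a)\in\mathcal M$ is positive and nonzero.

### D.2 Recovering the core and simulating side information

Factor $F=V_0V_0^\top$ with $k^2r$ columns. Define
$$
V_{j+1}=\gamma_j\big[Y^{(j)}V_j,\ Y^{(j)\top}V_j\big],\qquad V=[V_0,\dots,V_L].
$$
Choose constants $\gamma_j>0$ so that whp $\|V_{j+1}\|\le\|V_j\|/2$. Let $L\to\infty$ so slowly that $V$ has $o(p)$ columns and every $o_P(1)$ estimate for fixed $L$ persists. Then $V$ is bounded whp. If its bound or the rank bound on $F$ fails, set $V=0$.

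Each noise is independent of $(U,V_j)$, so (A1) gives
$$
U^\top VV^\top U=\sum_{j\le L}\beta_j\Phi_A^j(\Gamma)+o_P(1),\qquad \beta_j=\prod_{i<j}\gamma_i^2 .
$$

For two of the seven reserved copies $\tilde Y,\tilde Y'$, form $[\tilde YV,\tilde Y'^\top V]$. Given $V$, its noise has independent Gaussian rows with known covariance at most $s^2I/p$, for a constant $s$. Add Gaussian noise to make the covariance equal to $s^2I/p$, and divide by $s$. Doing this three times yields
$$
S_b=UJ+W_b\quad(b=1,2,3),\qquad J=s^{-1}[AU^\top V,\ A^\top U^\top V].
$$
The $W_b$ have i.i.d. $N(0,1/p)$ entries and are independent of each other and of $(U,A,Y,V)$. Moreover,
$$
JJ^\top=K^2+o_P(1),\qquad K^2:=s^{-2}\sum_{j\le L}\beta_j\Phi_A^{j+1}(\Gamma).
$$
The matrix $K$ depends only on $A$. It is bounded whp, and we set it to zero otherwise.

We claim that $K$ is nondegenerate. The join of the supports of $\Phi^j(x)$, $j\ge1$, belongs to $\mathcal M$, and its range is invariant under $a$ and $a^*$. So it is central. If it were zero, the common kernel of $a$ and $a^*$ would give a nonzero central projection, forcing $a=0$. By irreducibility the join is therefore $1$. Thus the limiting spectral law of a long, fixed partial sum of $K^2$ has an arbitrarily small atom at zero. Since $K^2$ dominates that partial sum, the claim follows.

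Let $Y^\flat$ be the seventh copy. By (A1),
$$
S_1^\top S_2=J^\top J+o_P(1),\qquad S_1^\top Y^\flat S_2=J^\top AJ+o_P(1).
$$
Let $T$ contain the top $r$ eigenvectors of $\operatorname{sym}(S_1^\top S_2)$. Since $J$ has rank at most $r$, we have $J(I-TT^\top)=o_P(1)$. Polar decomposition gives $JT=KO+o_P(1)$ for an orthogonal matrix $O$, with $(T,O)$ independent of $W_3$. Compute
$$
\widehat K=\big(T^\top\operatorname{sym}(S_1^\top S_2)T\big)_+^{1/2},\qquad \widehat Y'=S_3T,
$$
$$
\widehat A=(\widehat K+uI)^{-1}\,T^\top S_1^\top Y^\flat S_2T\,(\widehat K+uI)^{-1},
$$
where $u\downarrow0$ sufficiently slowly. Up to $o_P(1)$, the matrix $O\widehat AO^\top$ equals $K(K+uI)^{-1}AK(K+uI)^{-1}$. Hence all three outputs are bounded whp, and nondegeneracy gives
$$
\widehat A\approx O^\top AO,\qquad\widehat K\approx O^\top KO,\qquad\widehat Y'\approx(UK+W)O. \tag{10}
$$
Here $W=W_3TO^\top$ has i.i.d. $N(0,1/p)$ entries and is independent of $(U,A,Y)$. We are therefore in the setting of Lemma 1.

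### D.3 The final fit

Let $\widehat X$ minimize, to additive error $1/p$, the convex function
$$
\|H_{\widehat A}(Y)X+X\widehat K^2-\widehat Y'\widehat K\|_F^2+\|\widehat Y'^\top X-\widehat K\|_F^2\qquad\text{over }\|X\|\le2 .
$$
Output $\widehat M=\widehat X\widehat A\widehat X^\top$, or zero if the norm bound on $\widehat A$ fails. Every step runs in polynomial time.

Take $\bar X$ and $\bar M$ from Lemma 1(b). By (10), $\bar XO$ is feasible whp and has objective value $o_P(r)$. So does the minimizer. Using (10) again, $\widehat XO^\top$ is an approximate solution. Lemma 1 then gives
$$
\widehat M\approx\bar XA\bar X^\top\approx\bar M .
$$
By uniform integrability, the risks of $\widehat M$ and $\bar M$ differ by $o(1)$.

Undoing the normalization, the risk of $\bar M$ is at most $m(\alpha_0,h_p)$. The sequence $h_p$ appears only in the analysis. By (9), we may let it tend to zero so slowly that $m(\alpha_0,h_p)\to R(\alpha_0)\le R(\alpha)+\varepsilon$. This proves Theorem 3. ∎

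## E Proof of the Low-Degree Theorem

### E.1 Reduction to cumulants of traces

We use Theorem 2.2 of Schramm and Wein (2022). Suppose one observes a random vector $X$ plus independent standard Gaussian noise. Then polynomials of degree $D$ estimate a scalar $x$ with squared error at least
$$
\mathbb Ex^2-\sum_{|\nu|\le D}\kappa_\nu^2/\nu!,
$$
where $\kappa_\nu$ is the joint cumulant of $x$ and $\nu_i$ copies of each $X_i$.

Apply this with $X=\sqrt pM$ and sum over the entries of $M$. If $\kappa_m$ denotes the order-$m$ cumulant tensor of $M$, the improvement over zero is at most
$$
\mathcal G=\sum_{m=1}^{D+1}\frac{p^{m-1}}{(m-1)!}\|\kappa_m\|_F^2 .
$$

For a pairing $\pi$ of the $2m$ indices of $M^{\otimes m}$, let $\delta_\pi$ be the tensor that requires paired indices to agree. The pairing joins the $m$ factors into cycles. Their orientations spell words $w_1,\dots,w_j$. Wick's formula for $U$ gives
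$$
\mathbb E[M^{\otimes m}\mid A]=p^{-m}\sum_\pi\delta_\pi\prod_s\operatorname{tr}A^{w_s}.
$$
The moment–cumulant formula then gives
$$
\kappa_m=p^{-m}\sum_\pi\delta_\pi\,\kappa(\operatorname{tr}A^{w_1},\dots,\operatorname{tr}A^{w_j}).
$$

The Gram matrix of the $\delta_\pi$ is nonnegative, with row sums $p(p+2)\cdots(p+2m-2)\le p^me^{m^2/p}$. A pairing with ordered cycles and a starting index in each cycle corresponds bijectively to an ordering of the $m$ factors together with a list of words. Therefore
$$
\mathcal G\le\frac1p\sum_{m\le D+1}m\,e^{m^2/p}\sum_{j=1}^m\frac1{j!}\sum_{\ell_1+\dots+\ell_j=m}\frac{v(\ell_1,\dots,\ell_j)^2}{\prod_s2\ell_s}. \tag{11}
$$
Here $v(\ell_1,\dots,\ell_j)$ is the Euclidean norm of the array $\kappa(\operatorname{tr}A^{w_1},\dots,\operatorname{tr}A^{w_j})$ over all words with $|w_s|=\ell_s\ge1$.

### E.2 A tree bound

**Lemma 3.** For a Gaussian core and $\rho>\rho_{\rm comp}$, there are $c,C>0$ such that, for large $N$ and $m=\sum_s\ell_s\le cN$,
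$$
v(\ell_1,\dots,\ell_j)\le C^jN^{2-j}m^{j-2}\rho^{m/2}\prod_s\ell_s .
$$

*Proof.* Let $A'$ be an independent copy of $A$, and put $\mathsf T=\sum_iA_i\otimes A_i'$. By (A2) and uniform integrability, $\mathbb E\|\mathsf T\|\le\rho_{\rm comp}+o(1)$. The gradient of $\|\mathsf T\|$ in the Gaussian entries is bounded by a polynomial in the operator norms of the Gaussian matrices. These norms have bounded $L^\nu$ norms for $\nu=O(N)$. The Gaussian moment inequality
$$
\|F-\mathbb EF\|_\nu\le C\sqrt{\nu/N}\,\big\||\nabla F|\big\|_\nu
$$
therefore gives a constant $c_0>0$ with
$$
\mathbb E\|\mathsf T\|^\nu\le\rho^\nu\qquad(1\le\nu\le c_0N). \tag{12}
$$

We use the tree formula of Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995). For polynomials $F_s$ of $g\sim N(0,I/N)$,
$$
\kappa(F_1,\dots,F_j)=N^{1-j}\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathbb E\Big[\prod_{\{s,s'\}\in\mathcal T}\langle\nabla_s,\nabla_{s'}\rangle\prod_sF_s(g^{(s)})\Big]dt .
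$$
The sum is over trees on $\{1,\dots,j\}$. The $g^{(s)}$ are jointly Gaussian copies of $g$. The correlation of two copies is the minimum of $t$ along the path between them.

Take $F_s=\operatorname{tr}A^{w_s}$, and fix $\mathcal T$ and $t$. By the product rule, each end of an edge marks a position in its word. There are $\prod_s\ell_s^{\deg s}$ choices, and at most $2j$ positions are marked.

At the marked positions, fix the letters, the monomials of the core, and the Gaussian factors that are differentiated. This costs at most $C^j$ further choices. Each derivative inserts a matrix $I\otimes E_{ab}$ or its transpose, where $E_{ab}$ is a matrix unit. Writing $E'_{cd}$ for the $m_0\times m_0$ matrix units,
$$
\sum_{a,b}\operatorname{tr}\big(X(I\otimes E_{ab})\big)\operatorname{tr}\big(X'(I\otimes E_{ba})\big)=\sum_{c,d}\operatorname{tr}\big(X(E'_{cd}\otimes I)X'(E'_{dc}\otimes I)\big).
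$$
If both insertions are $E_{ab}$, first transpose the second trace. Each edge thus merges two traces. Since $\mathcal T$ is a tree, the result is a sum of at most $C^j$ single traces.

In each such trace, every unmarked position occurs exactly once, as a letter of some copy $A^{(s)}$. Its location, and whether it is transposed, do not depend on the unmarked letters. The remaining factors are at most $Cj$ Gaussian or bounded deterministic matrices.

Square the expectation of this trace by introducing an independent copy of the whole Gaussian family, and sum over the unmarked letters. The result is an expected trace on $\mathbb R^r\otimes\mathbb R^r$. Each unmarked position contributes the factor $\sum_iA_i^{(s)}\otimes A_i'^{(s)}$, which has the law of $\mathsf T$. There are at most $Cm$ factors in all. Hölder's inequality and (12) bound the result by $C^jr^2\rho^m$.

Now apply Minkowski's inequality to the integral and to all the choices above. Cayley's formula $\sum_{\mathcal T}\prod_s\ell_s^{\deg s}=m^{j-2}\prod_s\ell_s$ completes the proof. ∎

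### E.3 Proof of Theorem 4

**Part 1.** Choose $\rho\in(\rho_{\rm comp},1)$ and $D+1\le cN$ with $c\le1$. Then $(m/N)^{2j-4}\le N^2$ for every term of (11). Also
$$
\sum_{\ell_1+\dots+\ell_j=m}\prod_s\ell_s=\binom{m+j-1}{2j-1}\le\frac{(2m)^{2j-1}}{(2j-1)!}.
$$
Lemma 3 and (11) give
$$
\mathcal G\le\frac{N^2}p\sum_{m\le cN}m\big(\rho e^{N/p}\big)^m\sum_{j\ge1}\frac{C^j(2m)^{2j-1}}{j!\,(2j-1)!}.
$$
The inner sum is $e^{O(m^{2/3})}$, and $\rho e^{N/p}$ is eventually bounded away from $1$. Hence $\mathcal G\le Cr^2/p$.

**Part 2.** Use $B$ and $\gamma$ from Appendix D.1, whose construction did not need irreducibility. By Gaussian concentration, the event
$$
\mathcal E=\{\|H_B(Y)\|\le C,\ H_B(Z)\succeq-\gamma\}
$$
has probability at least $1-e^{-cr}$. By Hoeffding's inequality, there is a Bernstein polynomial $f$ of degree $O(\log p)$ that takes values in $[0,1]$ on $[-C,C]$, is at least $1/2$ on $[-C,-3\gamma]$, and is at most $p^{-2}$ on $[-2\gamma,C]$.

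The estimator $\widehat M=\sum_jf(\lambda_j)X_jBX_j^\top$ is a linear function of $f(H_B(Y))$. It is therefore a polynomial of degree $O(\log p)$. On $\mathcal E$, we have $\|\widehat M\|_F^2=O(r)$ and
$$
2\langle\widehat M,M\rangle\ge\sum_jf(\lambda_j)(-\gamma-\lambda_j)\ge\gamma\,\#\{j:\lambda_j\le-3\gamma\}-o(1).
$$
The count is at least $cr$ whp. The fourth moment of $\|\widehat M\|_F$ is $p^{O(1)}$, so the complement of $\mathcal E$ is negligible when $r\ge(\log p)^2$. Thus $\mathbb E\langle\widehat M,M\rangle\ge c'r$ and $\mathbb E\|\widehat M\|_F^2\le Cr$. A small fixed multiple of $\widehat M$ has the required risk. ∎
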